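\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\ur}{\underline{r}}

\title{On an elementary proof of the convergence rate of adversarial training with neural network attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When attacks are generated by a neural network, adversarial training is a game between two networks. Haldar and Song obtained a convergence rate for this game from the general theory of adversarial sieve estimators and a network construction for sets of low Minkowski dimension. In this work, we give a short proof that uses neither. We first approximate a piece-wise H\"older function by applying one fixed polynomial to a piece-wise linear map that a ReLU network computes exactly. We then apply one variance bound twice, once for the attack and once for the defense. The tools are Taylor's theorem, Markov's inequality and a union bound. We also make explicit the regularity conventions on which the original theorem depends.
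\end{abstract}

\section{Introduction}
Small perturbations of the input can ruin the predictions of a neural network \cite{Szegedy}, and a standard remedy is to train on perturbed data \cite{Madry}. The perturbations can be produced by a second network \cite{Xiao,Bose}. Haldar and Song \cite{HS} studied the statistical error of the resulting game. Their main result, \cite[Theorem 4.1]{HS}, says that both networks converge at nearly the usual nonparametric rate if the robust model is H\"older and the best attacks are piece-wise H\"older.

Their proof is the only one we know of, and it rests on two substantial results. The statistical part invokes Metzger's general rate theorem for adversarial estimators and adapts his argument for network sieves \cite[Theorems 3.1 and 3.2]{Metzger}; this work extends the sieve theory of \cite{SW} to games. The approximation part adapts Nakada and Imaizumi \cite{NI}. They build a cut-off Taylor network for every cube of a covering, sort the cubes into $5^D$ separated families, and take a maximum of sums over the families. A recent alternative for this part, due to Nagler and Langer \cite{NL}, treats dense architectures by point memorization and median smoothing.

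We give a direct proof of both parts, for the same networks as in \cite{HS}.

\begin{definition}[Deep Neural Networks]
Let $\sigma(t)=\max\{0,t\}$ act coordinate-wise. A network of depth $L$ is a map $A_L\circ\sigma\circ\dots\circ\sigma\circ A_1$ with each $A_l$ affine. Its size is the number of non-zero coefficients (weights and biases). The class $\cl F_\sigma(L,W,w,\kappa)$ consists of the networks on $\cl X=[0,1]^D$ with depth $L$, size at most $W$, layers of width at most $w$, coefficients in $[-\kappa,\kappa]$, and supremum norm at most a fixed large constant $B$.
\end{definition}

\subsection{Contribution}
Two observations shorten the argument. First, ReLU networks compute a certain partition of unity exactly. If Taylor polynomials are blended with it and the terms are collected by monomial, the only thing left to approximate is a single fixed polynomial. Overlaps between cubes and the faces of the grid need no treatment. Second, the variance assumptions can be inserted directly into the linear form of Bernstein's inequality. This inequality is needed only for differences of losses of \emph{networks}, which are easy to count. No chaining, peeling, or continuity of the best attack as a function of the model is involved.

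The ingredients are known, and our contribution is the way they are combined. Blending Taylor polynomials and squaring by saw-tooth functions come from Yarotsky \cite{Y17}. Fixed-depth squaring appears in \cite{PV,Lu}, and \cite{Lu} also multiplies only once per monomial. The partition of unity consists of the spike functions of \cite{Y18}, which we verify by the random threshold formula familiar from the Lov\'asz extension \cite{Lovasz}. Counting networks by rounding their coefficients is standard \cite{SH}, as is this use of Bernstein's inequality for a single minimization \cite[Section 4]{Alquier}.

\subsection{Problem definition / Notation}
We observe $n$ independent copies of $\cl Z=(x,y)$, where $x\in\cl X$ has law $\mu$. The empirical mean is $\E_n$, while $\E$ and $\V$ are the mean and variance over a fresh observation. We write $a\prec b$ for $a=\cl O(b)$, and $a\asymp b$ for $a\prec b\prec a$. Distances in $\cl X$ are measured in $\ell_\infty$, and $\|h\|_S=\sup_{x\in S}\|h(x)\|_\infty$.

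Let $\cl C$ be a class of models $f$, and let $\Lambda$ be a class of attacks $\lambda$ with $\|\lambda(\cdot)\|_p\le\delta$ everywhere, where $1\le p\le\infty$. The adversarial loss is
\[
\cl L(f,\lambda,\cl Z)=\cl L\big(f(x+\lambda(x,y)),y\big).
\]
As in \cite{HS}, the results concern any measurable loss $\cl L(f,\lambda,\cl Z)$ satisfying the stated assumptions, and attacks are treated as functions on $\cl X$. An attack that reads a bounded response is covered by appending the rescaled $y$ to $x$.

\begin{definition}[Best attack and robust model]
A best attack on $f$ and a robust model are
\[
\lambda^f\in\arg\max_{\lambda\in\Lambda}\E\cl L(f,\lambda,\cl Z),\qquad
f^*\in\arg\min_{f\in\cl C}\E\cl L(f,\lambda^f,\cl Z).
\]
The excess losses of a model and of an attack, and their means, are
\begin{align*}
\Delta_f&=\cl L(f,\lambda^f,\cl Z)-\cl L(f^*,\lambda^{f^*},\cl Z),& a(f)&=\E\Delta_f,\\
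\Delta_{f,\lambda}&=\cl L(f,\lambda^f,\cl Z)-\cl L(f,\lambda,\cl Z),& b(f,\lambda)&=\E\Delta_{f,\lambda}.
\end{align*}
\end{definition}

\section{Piece-wise H\"older functions and their approximation}\label{sec:approx}
\begin{definition}
A map $h:\cl X\to\R^k$ belongs to $\bar{\cl H}(\omega,M)$ if $\cl X$ has a partition such that, on every box contained in a piece, $h$ has H\"older norm of order $\omega$ at most $M$ (Definition \ref{def:holder}). When there is one piece we write $h\in\cl H(\omega,M)$. Let $\Gamma$ be the union of the boundaries of the pieces relative to $\cl X$, and let $\Gamma^\gamma=\{x\in\cl X:\operatorname{dist}(x,\Gamma)\le\gamma\}$. The boundary is \emph{thin} if
\begin{equation}\label{eq:thin}
\mu(\Gamma^\gamma)\le M\gamma\qquad\text{for }0<\gamma\le1.
\end{equation}
\end{definition}
Coordinates with different partitions and orders $\omega_i$ are included: take the common refinement and $\omega=\min_i\omega_i$, and enlarge $M$.

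Condition \eqref{eq:thin} holds in the setting in which \cite{HS} works. The proof of Lemma B.3 there takes as given that $\Gamma$ is covered by $\cl O(\gamma^{1-D})$ cubes of radius $\gamma$, and that any cube of radius $\gamma$ has probability $\cl O(\gamma^D)$. The doubled cubes cover $\Gamma^\gamma$, so these two premises give \eqref{eq:thin}.

\begin{theorem}\label{thm:approx}
Let $S\subset\cl X$ have covering numbers $\cl N(\gamma,S)\prec\gamma^{-d}$ for $\gamma\le1$, where $d>0$; any $d>\dim_M S$ qualifies (Definition \ref{def:mink}). There are constants $c_1,c_2$ such that, for every $h\in\bar{\cl H}(\omega,M)$, every $\epsilon\in(0,1]$ and all
\[
L\ge c_1,\qquad W,w\ge c_2\epsilon^{-d/\omega},\qquad \kappa\ge c_2\epsilon^{-(d\vee1)/\omega},
\]
some $\hat h\in\cl F_\sigma(L,W,w,\kappa)$ satisfies
\[
\|\hat h-h\|_{S\setminus\nu}\le\epsilon,\qquad\text{where }\nu=\Gamma^{\epsilon^{1/\omega}}.
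\]
If $\|h(\cdot)\|_p\le\delta$ on $\cl X$, then $\hat h$ can be chosen with the same property.
\end{theorem}

For a thin boundary, $\mu(\nu)\le M\epsilon^{1/\omega}$, and for $h\in\cl H(\omega,M)$ the set $\nu$ is empty. This is the approximation result \cite[Theorem 3.1]{HS}. That statement has $d=\dim_MS$, but the construction from \cite{NI} on which it relies requires the covering bound above. The distinction costs nothing in the next section, where the exact Minkowski dimensions are used.

\section{Convergence of adversarial training}
The game is restricted to sieves $\cl C_n\subset\cl C$ and $\Lambda_n$, and is solved up to tolerances $\eta_n,\bar\eta_n\ge0$. That is, $\hat\lambda_n^f\in\Lambda_n$ and $\hat f_n\in\cl C_n$ satisfy
\begin{align}
\E_n\cl L(f,\hat\lambda_n^f,\cl Z)&\ge\sup_{\lambda\in\Lambda_n}\E_n\cl L(f,\lambda,\cl Z)-\eta_n\qquad\text{for all }f\in\cl C_n,\label{eq:est1}\\
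\E_n\cl L(\hat f_n,\hat\lambda_n^{\hat f_n},\cl Z)&\le\inf_{f\in\cl C_n}\E_n\cl L(f,\hat\lambda_n^f,\cl Z)+\bar\eta_n.\label{eq:est2}
\end{align}

\subsubsection*{Convergence rate}
\begin{theorem}[Adversarial training rates; {\cite[Theorem 4.1]{HS}}]\label{thm:main}
Assume that the following hold, with fixed constants $M,K$, for all models $f,f'$ and attacks $\lambda,\lambda'$, including those in the sieves.
\begin{itemize}
\item A0: $f^*\in\cl H(\bar\omega^*,M)$, and each $\lambda^f$ lies in $\bar{\cl H}(\omega^*,M)$ with a thin boundary, which may depend on $f$. The supports $\bar{\cl X}_s\subset\cl X$ of the model and $\cl X_s=\operatorname{Supp}(\mu)$ of the attack have Minkowski dimensions $\bar d^*$ and $d^*$.
\item A1: $|\cl L(f,\lambda,\cl Z)-\cl L(f',\lambda',\cl Z)|\le K\big(\|f-f'\|_{\cl X}+\|\lambda-\lambda'\|_{\cl X}\big)$.
\item A2: $\V[\Delta_f]\le Ka(f)$ and $a(f)\le K\|f-f^*\|^2_{\bar{\cl X}_s}$.
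\item A3: $\V[\Delta_{f,\lambda}]\le Kb(f,\lambda)$ and, for every measurable $\widetilde{\cl X}\subset\cl X_s$,
\[
b(f,\lambda)\le K\big(\|\lambda-\lambda^f\|^2_{\widetilde{\cl X}}+\mathbb P(x\notin\widetilde{\cl X})^{2\omega^*}\big).
\]
\end{itemize}
Let $\bar r>\ur\ge\frac{d^*}{\omega^*}\vee\frac{\bar d^*}{\bar\omega^*}$ be positive, and let $\eta_n,\bar\eta_n=\oP(n^{-2/(2+\bar r)})$. Take $\cl C_n=\cl F_\sigma(\bar L,\bar W_n,\bar w_n,\bar\kappa_n)$ and $\Lambda_n=\cl F_\sigma(L,W_n,w_n,\kappa_n)$, the latter with or without the constraint $\|\lambda(\cdot)\|_p\le\delta$. Here
\[
W_n,\bar W_n,w_n,\bar w_n\asymp n^{\ur/(\ur+2)},\qquad\kappa_n,\bar\kappa_n\asymp n^c,
\]
and $L,\bar L,c$ are any sufficiently large constants. Then
\begin{equation}\label{eq:rates}
a(\hat f_n)=\oP(n^{-2/(2+\bar r)}),\qquad
\sup_{f\in\cl C_n}b(f,\hat\lambda_n^f)=\oP(n^{-2/(2+\bar r)}).
\end{equation}
Further, let $\rho$ be a pseudo-metric on $\cl C$. If $\cl C$ is $\rho$-compact, and $a$ is $\rho$-continuous and vanishes only where $\rho(f,f^*)=0$, then $\rho(\hat f_n,f^*)=\oP(1)$. If $\rho(f,f^*)^{1/q}\prec a(f)$ for some $q>0$, then $\rho(\hat f_n,f^*)=\oP(n^{-2q/(2+\bar r)})$.
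\end{theorem}

\begin{remark}
The architectures, tolerances and rates are those of \cite{HS}. We have written out several conventions that are tacit there:
\begin{itemize}
\item The boundaries are thin and $M$ does not depend on $f$. The original proof uses both when it approximates $\lambda^f$ uniformly in $f$.
\item The assumptions apply to the sieves, which \cite{HS} introduces as restrictions of $\cl C$ and $\Lambda$.
\item $\ur>0$. This is automatic unless both dimensions vanish.
\item In the assertions about $\rho$, the minimizer $f^*$ is identified, and the loss of a model is read as its loss under the best attack.
\end{itemize}
We do not claim the theorem without these conventions; Section \ref{sec:disc} shows that it is false without a boundary condition, and false for $\ur=0$. In the other direction, \eqref{eq:rates} needs no compactness, no H\"older bound on models other than $f^*$, and A2 only on the whole support.
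\end{remark}

The proofs of both theorems are in Appendix \ref{app:proofs}.

\section{Discussion and conclusion}\label{sec:disc}
\subsubsection*{Mass near the boundary}
Even a single jump can destroy the rate if $\mu$ is arbitrary. Let $D=1$ and $h=\delta\mathbf 1_{\{x>1/2\}}$. Let $\mu$ be symmetric about $1/2$, with $\mu(|x-1/2|\le t)=1/\log_2(1/t)$ for $0<t\le1/2$. The loss $f(x)^2-(\lambda(x)-h(x))^2$ has $f^*=0$ and $\lambda^f=h$. On bounded classes it satisfies A0--A3 with $\omega^*=1/2$, except for \eqref{eq:thin}.

Networks in $\Lambda_n$ have Lipschitz constants $n^{\cl O(1)}$. For a suitable $C$, they therefore vary by at most $\delta/2$ on $\{|x-1/2|\le n^{-C}\}$, and miss $h$ by at least $\delta/4$ throughout one half of this interval. Hence $b(f,\lambda)$ is at least a constant times $1/\log n$ for every $\lambda\in\Lambda_n$.

\subsubsection*{Supports of dimension zero}
Let $\mu$ consist of atoms at $2^{-j}$, $j\ge1$, so that its support has Minkowski dimension $0$. Networks of bounded depth and width have at most some number $J$ of affine pieces. Three of the first $2J+1$ atoms then share a piece, so at one of them the network misses $x^2$ by a fixed positive amount. Thus Theorem \ref{thm:approx} cannot hold in general with $d=\dim_MS$. The loss $(f(x)-x^2)^2-\lambda(x)^2$ shows in the same way that \eqref{eq:rates} fails for $\ur=0$.

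\subsubsection*{Conclusion}
The rate is a balance of two terms. Networks of size $N$ have a statistical error of order $N\log n/n$, for the attack and the defense alike, and a squared approximation error of nearly $N^{-2/\ur}$. The presence of a second player only requires using the same deviation bound a second time.

\appendix
\section{Additional definitions}
\begin{definition}[H\"older norm]\label{def:holder}
Let $\ell$ be the largest integer strictly below $\omega>0$. A map has H\"older norm of order $\omega$ at most $M$ on a box if the partial derivatives of its coordinates of orders $0,\dots,\ell$ are bounded by $M$ there, and those of order $\ell$ are $(\omega-\ell)$-H\"older continuous with constant $M$.
\end{definition}

\begin{definition}[Covering number and Minkowski dimension]\label{def:mink}
$\cl N(\gamma,S)$ is the least number of closed cubes of radius $\gamma$ that cover $S$. The dimension $\dim_MS$ is the infimum of the $d\ge0$ for which $\gamma^d\cl N(\gamma,S)\to0$ as $\gamma\downarrow0$.
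\end{definition}

\section{Supporting results}
We combine networks in the usual way. The identity $t=\sigma(t)-\sigma(-t)$ carries a value through a layer. Consequently, at bounded depth, networks can be composed, run in parallel, added, or padded to a greater depth, and their sizes add up to a constant factor. Once unused units are deleted, the hidden width is at most the size. The output bound $B$ is not imposed on intermediate networks.

\begin{lemma}[Fixed polynomials]\label{lem:poly}
Fix a polynomial map $P$, a bounded box, and an integer $j\ge1$. For each integer $m\ge1$, a network with size and coefficients $\cl O(m)$ approximates $P$ on the box to within $\cl O(m^{-2j})$. Its depth depends only on $P$ and $j$.
\end{lemma}

\begin{lemma}[Uniform deviation]\label{lem:dev}
Assume A1, take the sieves of Theorem \ref{thm:main}, and let
\[
\cl G=\{\cl L(f,\lambda,\cdot)-\cl L(f',\lambda',\cdot):\ f,f'\in\cl C_n,\ \lambda,\lambda'\in\Lambda_n\}.
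\]
For every fixed $s>0$ there is $\tau_n\prec n^{-2/(2+\ur)}\log n$ such that, outside an event of probability at most $1/n$,
\begin{equation}\label{eq:dev}
\E g\le\E_ng+s\V[g]+\tau_n\qquad\text{for all }g\in\cl G.
\end{equation}
\end{lemma}

\section{Proofs}\label{app:proofs}
\begin{proof}[Proof of Lemma \ref{lem:poly}]
Let $\psi(t)=t(1-t)$ on $[0,1]$. Let $I$ and $z$ be linear between the knots $i/m$, with $I(i/m)=\psi(i/m)$ and $z(i/m)=i\bmod2$. Both are combinations of the $m$ units $\sigma(t-i/m)$, $0\le i<m$, with coefficients $\cl O(m)$. On $[\frac im,\frac{i+1}m]$, the symmetry $\psi(t)=\psi(1-t)$ gives
\[
\psi(t)-I(t)=\big(t-\tfrac im\big)\big(\tfrac{i+1}m-t\big)=m^{-2}\psi(z(t)).
\]
Iterating, with $z^{\circ l}$ the $l$-fold composition,
\[
\psi=\sum_{l=0}^{j-1}m^{-2l}\,I\circ z^{\circ l}+m^{-2j}\,\psi\circ z^{\circ j}.
\]
The sum is a network of the required kind, and the last term is at most $m^{-2j}$. Affine changes of variable give the lemma for $t^2$ on any bounded interval.

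Since $4uv=(u+v)^2-(u-v)^2$, the map $P$ is computed by a fixed finite sequence of affine operations and squarings. Replace each squaring by its network on a slightly enlarged interval. Every operation is Lipschitz on bounded sets, so the total error is $\cl O(m^{-2j})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
\textbf{Partition of unity:} For $u\in\R^D$ put
\[
\phi(u)=\sigma\big(1-\max\{0,u_1,\dots,u_D\}-\max\{0,-u_1,\dots,-u_D\}\big).
\]
This is a network of fixed size, because $\max\{t,t'\}=t+\sigma(t'-t)$, and it vanishes unless $\|u\|_\infty<1$. It equals the length of the interval $\{t\in[0,1):0\le u_i+t<1\text{ for all }i\}$. So for $\mathbf i\in\Z^D$, the number $\phi(u-\mathbf i)$ is the probability that $(\lfloor u_1+t\rfloor,\dots,\lfloor u_D+t\rfloor)=\mathbf i$ when $t$ is uniform on $[0,1)$. These probabilities sum to one. Hence the functions $\phi_v(x)=\phi((x-v)/\gamma)$, $v\in\gamma\Z^D$, form a partition of unity. We take $1/\gamma$ to be an integer, with $2\gamma\le\epsilon^{1/\omega}$.

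\textbf{Taylor polynomials:} Let $U$ be the set of $v$ for which $\phi_v$ is non-zero somewhere on $S\setminus\nu$. Then $U\subset\cl X$, and $|U|\prec\cl N(\gamma,S)\prec\gamma^{-d}$. The function $\chi=\sum_{v\in U}\phi_v$ takes values in $[0,1]$ and equals $1$ on $S\setminus\nu$.

For $v\in U$, the box $\{x\in\cl X:\|x-v\|_\infty\le\gamma\}$ lies within $2\gamma$ of a point outside $\nu$, so it misses $\Gamma$. Being connected, it lies in one piece. By Taylor's theorem, the Taylor polynomial $T_v(x)=\sum_{|\alpha|<\omega}c_{v,\alpha}x^\alpha$ of $h$ at $v$ is within $\cl O(\gamma^\omega)$ of $h$ on this box. Also $c_{v,\alpha}=\cl O(1)$. Averaging with the weights $\phi_v$ gives, uniformly on all of $\cl X$,
\begin{equation}\label{eq:key}
\chi(x)h(x)=\sum_{|\alpha|<\omega}x^\alpha g_\alpha(x)+\cl O(\gamma^\omega),
\qquad g_\alpha=\sum_{v\in U}c_{v,\alpha}\phi_v.
\end{equation}

\textbf{The network:} The $g_\alpha$ are uniformly bounded. They are computed exactly at fixed depth, with size $\cl O(\gamma^{-d})$ and coefficients $\cl O(\gamma^{-1})$. The sum over $\alpha$ in \eqref{eq:key} is a fixed polynomial in $x$ and the $g_\alpha$. Apply Lemma \ref{lem:poly} to it with $m=\lceil\gamma^{-d}\rceil$ and $j=\lceil\omega/(2d)\rceil$. We obtain a network $\tilde h$ of fixed depth, size $\cl O(\gamma^{-d})$ and coefficients $\cl O(\gamma^{-(d\vee1)})$ such that
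\[
\|\tilde h(x)-\chi(x)h(x)\|_p\le\theta:=C\gamma^\omega\qquad\text{for all }x\in\cl X.
\]
None of the constants depends on $h$ or $\gamma$.

Suppose $\|h(\cdot)\|_p\le\delta$; if no such bound is prescribed, use $p=\infty$ and $\delta=M$. Then $\|\tilde h(\cdot)\|_p\le\delta+\theta$, so $\hat h=\frac{\delta}{\delta+\theta}\tilde h$ satisfies $\|\hat h(\cdot)\|_p\le\delta$. In particular it obeys the output bound when $B\ge\delta$. It is within $\theta$ of $\tilde h$, and hence within $2\theta$ of $h$ on $S\setminus\nu$. Finally, choose $\gamma\asymp\epsilon^{1/\omega}$ small enough that $2\theta\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dev}]
\textbf{One function:} By A1, every $g\in\cl G$ has $|g|\le H:=4KB$. Decreasing $s$ strengthens the claim, so assume $2sH\le1$. From $e^u\le1+u+u^2$ for $|u|\le1$ we get $\E e^{s(\E g-g)}\le e^{s^2\V[g]}$. Independence and Markov's inequality give
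\begin{equation}\label{eq:one}
\mathbb P\Big(\E g-\E_ng>s\V[g]+\frac{t}{sn}\Big)\le e^{-t}.
\end{equation}

\textbf{All functions:} Put $N=n^{\ur/(\ur+2)}$. After padding with zeros, the networks of either sieve share one architecture with $n^{\cl O(1)}$ coefficients, of which $\cl O(N)$ are non-zero. For width $w$ and coefficient bound $\kappa$, let $R=(1+\kappa)(1+w+D)=n^{\cl O(1)}$. By induction on $l$, the output of layer $l$ is bounded by $R^l$ on $\cl X$, and it moves by at most $lR^lu$ when each coefficient moves by at most $u$ within $[-\kappa,\kappa]$.

Each $g\in\cl G$ is described by four networks. Round their coefficients towards zero to multiples of $n^{-C}$. Listing the positions and values of the non-zero entries shows that there are $n^{\cl O(N)}$ possible outcomes. Let $\cl G_0\subset\cl G$ contain one function for each outcome that occurs. For a large enough constant $C$, the layer bound and A1 show that every $g\in\cl G$ is uniformly within $1/n$ of some $g_0\in\cl G_0$.

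Apply \eqref{eq:one} to every $g_0\in\cl G_0$ with $t=\log(n|\cl G_0|)\prec N\log n$. The total failure probability is at most $1/n$. Passing from $g_0$ to $g$ changes each mean and the standard deviation by at most $1/n$, and so changes the variance by at most $2H/n$. Thus \eqref{eq:dev} holds with $\tau_n=t/(sn)+3/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event \eqref{eq:dev} with $s=1/(8K)$. The bound holds for all $g\in\cl G$ at once, so $g$ may depend on the data. We use the fact that a signed sum of at most four variables has variance at most four times the sum of their variances.

\textbf{Bound for the attack:} For $f\in\cl C_n$ and $\lambda\in\Lambda_n$, take
\[
g=\cl L(f,\lambda,\cdot)-\cl L(f,\hat\lambda_n^f,\cdot)=\Delta_{f,\hat\lambda_n^f}-\Delta_{f,\lambda}.
\]
By \eqref{eq:est1}, $\E_ng\le\eta_n$. So \eqref{eq:dev} and A3 give
\[
b(f,\hat\lambda_n^f)-b(f,\lambda)\le\eta_n+\tfrac12\big(b(f,\hat\lambda_n^f)+b(f,\lambda)\big)+\tau_n.
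\]
Rearranging,
\begin{equation}\label{eq:attack}
\beta_n:=\sup_{f\in\cl C_n}b(f,\hat\lambda_n^f)\le3\sup_{f\in\cl C_n}\inf_{\lambda\in\Lambda_n}b(f,\lambda)+2(\eta_n+\tau_n).
\end{equation}

\textbf{Bound for the defense:} For $f\in\cl C_n$, take
\[
g=\cl L(\hat f_n,\hat\lambda_n^{\hat f_n},\cdot)-\cl L(f,\hat\lambda_n^f,\cdot)
=\Delta_{\hat f_n}-\Delta_f-\Delta_{\hat f_n,\hat\lambda_n^{\hat f_n}}+\Delta_{f,\hat\lambda_n^f}.
\]
By \eqref{eq:est2}, $\E_ng\le\bar\eta_n$. The last two $\Delta$'s have means in $[0,\beta_n]$. So \eqref{eq:dev}, A2 and A3 give
\[
a(\hat f_n)-a(f)-\beta_n\le\bar\eta_n+\tfrac12\big(a(\hat f_n)+a(f)+2\beta_n\big)+\tau_n.
\]
Rearranging,
\begin{equation}\label{eq:defense}
a(\hat f_n)\le3\inf_{f\in\cl C_n}a(f)+4\beta_n+2(\bar\eta_n+\tau_n).
\end{equation}

\textbf{Rates:} Fix $r\in(\ur,\bar r)$ and put $\epsilon=n^{-1/(2+r)}$. Choose $r'>\ur$ so close to $\ur$ that $r'/(2+r)<\ur/(2+\ur)$. Apply Theorem \ref{thm:approx} to $f^*$ on $\bar{\cl X}_s$ with $d=r'\bar\omega^*>\bar d^*$, and to each $\lambda^f$ on $\cl X_s$ with $d=r'\omega^*>d^*$. The required sizes and widths are $\cl O(\epsilon^{-r'})=o(n^{\ur/(\ur+2)})$, uniformly in $f$. Since $L,\bar L,c$ are large, all the approximants lie in the sieves for large $n$. Now A2, and A3 with $\widetilde{\cl X}=\cl X_s\setminus\nu$, yield
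\[
\inf_{f\in\cl C_n}a(f)\prec\epsilon^2,\qquad
\sup_{f\in\cl C_n}\inf_{\lambda\in\Lambda_n}b(f,\lambda)\prec\epsilon^2+(M\epsilon^{1/\omega^*})^{2\omega^*}\prec\epsilon^2.
\]
Also $\tau_n\prec\epsilon^2$. By \eqref{eq:attack} and \eqref{eq:defense}, with probability at least $1-1/n$,
\[
a(\hat f_n)+\beta_n\prec n^{-2/(2+r)}+\eta_n+\bar\eta_n.
\]
As $r<\bar r$, this proves \eqref{eq:rates}.

\textbf{Convergence in $\rho$:} Under the first set of conditions on $\rho$, for each $t>0$ the continuous function $a$ is positive on the compact set $\{f:\rho(f,f^*)\ge t\}$, and so is bounded away from zero there. Since $a(\hat f_n)=\oP(1)$, the probability that $\hat f_n$ lies in this set tends to zero. Under the second condition, $\rho(\hat f_n,f^*)\prec a(\hat f_n)^q=\oP(n^{-2q/(2+\bar r)})$.
\end{proof}

\end{document}
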